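# Learning DNF Formulas with a Backdoor, without Kernelization

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameterized theory of PAC learning of Brand, Ganian and Simonov lets a learner exploit structure in the hidden distribution. Its principal algorithmic theorem says that $k$-term DNF and $k$-clause CNF formulas are properly learnable in fixed-parameter time, from polynomially many samples, when the distribution has a small backdoor. The known proof builds a kernel through three reduction rules.

We replace the kernelization by one short exchange argument. The new proof is self-contained, needs only one of the two backdoor conditions, and gives a faster algorithm. We also revisit the theory's general link between learning and consistency checking, where we remove a hypothesis and correct the statements.

## 1 Introduction

Properly learning a DNF formula with few terms is among the oldest hard problems in the PAC model (Valiant 1984). It is intractable already for two terms, unless $\mathsf{RP}=\mathsf{NP}$ (Pitt and Valiant 1988). Bounding the number of terms therefore cannot yield an efficient learner on its own.

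Brand, Ganian and Simonov (2023), henceforth BGS, developed a framework in which the distribution carries a parameter too. They used it to show that $k$-term DNF formulas become learnable in fixed-parameter time if the samples are very sparse outside a *backdoor* of $s$ variables. Their proof groups the samples by their values on the backdoor. It then uses separate rules to remove positive samples, negative samples and variables, bounds the size of what remains, and searches through up to $3^{k(s+2^s(k+2)+1)}$ formulas.

**Contribution.** BGS do not designate a main theorem. We take it to be the result just described, their Theorem 5.6, which has by far their longest proof. In Section 3 we prove it in full without reducing the instance. The idea is that a term either accepts at most one sample or can be rebuilt from its literals on the backdoor. It is thus enough to try
$$\min\{(3^s+1)^k,\ 2^{3^s}\}$$
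formulas. The first bound is single-exponential in $sk$, and the second shows that $k$ need not be a parameter at all. The only other ingredient is a union bound.

Since BGS attach the most weight to the framework itself, Section 5 also treats its two general theorems, their Theorems 3.17 and 3.19. Under standard assumptions, neither holds in full as printed. We prove corrected versions and state how they differ. Section 3 does not depend on this material.

## 2 Preliminaries

Logarithms are binary. We call the elements of $\{0,1\}^n$ *points* and view them as assignments to $n\ge1$ variables.

A *term* is a conjunction of literals on distinct variables, so there are $3^{|S|}$ terms over a set $S$ of variables. The *minterm* of a point is the term that accepts this point only. A *$k$-term DNF* is a disjunction of at most $k$ terms, and a *$k$-clause CNF* is defined dually. Empty conjunctions are true and empty disjunctions are false.

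### PAC Learning

A representation scheme $\rho$ maps strings to Boolean functions. A learner receives $n,\varepsilon,\delta$ and independent samples $(x,\rho(r^*)(x))$, where the representation $r^*$ and the distribution $\mathcal D$ of $x$ are hidden. With probability at least $1-\delta$, it must output a hypothesis whose *error*, the probability of mislabeling $x\sim\mathcal D$, is at most $\varepsilon$.

A hypothesis is *consistent* with a set of samples if it labels all of them correctly. We use the following form of Occam's razor (Blumer et al. 1987).

**Lemma 2.1.** *Let $\mathcal H$ be a finite set of hypotheses, and draw $m\ge(\log|\mathcal H|+\log(1/\delta))/\varepsilon$ samples. With probability at least $1-\delta$, every consistent member of $\mathcal H$ has error at most $\varepsilon$.*

*Proof.* A hypothesis of larger error is consistent with probability at most $(1-\varepsilon)^m\le 2^{-\varepsilon m}\le\delta/|\mathcal H|$. Take a union bound. ∎

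### Parameters

In the framework of BGS, a representation $r$ has a parameter $\kappa(r)$ and a distribution has a parameter $\lambda(\mathcal D)$. The latter must be monotone under inclusion of supports. The learner is also given $k=\kappa(r^*)$ and $\ell=\lambda(\mathcal D)$. Its output must lie in $\mathcal H_{n,k}$, the set of representations of $n$-ary concepts with parameter at most $k$.

A bound is *fpt* if it has the form $g(k,\ell)\cdot p$, and *xp* if it has the form $p^{g(k,\ell)}$. Here $g$ is computable and $p$ is a polynomial in the remaining quantities, which for a learner are $n$, $|r^*|$, $1/\varepsilon$ and $1/\delta$.

The classes $\mathsf{FPT\text{-}PAC}$ and $\mathsf{XP\text{-}PAC}$ consist of the problems learnable in fpt and xp time, respectively. Their subclasses $\mathsf{FPT\text{-}PAC_{time}}$ and $\mathsf{XP\text{-}PAC_{time}}$ additionally require the number of samples to be polynomial in $n,|r^*|,1/\varepsilon,1/\delta,k,\ell$.

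## 3 DNF and CNF Learning with a Backdoor

In this section $\kappa$ counts terms or clauses. The distribution is parameterized as follows.

**Definition 3.1 (Backdoor).** Fix $b\in\{0,1\}$. A set of variables is a *backdoor* for $\mathcal D$ if

1. every point in the support of $\mathcal D$ gives the value $b$ to at most one variable outside the set, and
2. every variable outside the set has the value $b$ in at most one point of the support.

We write $s$ for the minimum size of a backdoor.

We first describe the formulas that the learner will try. Let $P$ and $N$ be disjoint sets of positively and negatively labeled points, and put
$$
\begin{aligned}
S&=\{\text{variables that are true in at least two points of }P\cup N\},\\
Z&=\{\text{variables outside }S\text{ that are true in some point of }N\}.
\end{aligned}
$$
Every variable in $Z$ is false throughout $P$, since otherwise it would lie in $S$. For a term $\sigma$ over $S$, let
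$$\sigma^+=\sigma\wedge\bigwedge_{z\in Z}\neg z .$$
For a set $F$ of terms over $S$, let $\varphi_F$ be the disjunction of

- the terms $\sigma^+$ with $\sigma\in F$, and
- the minterms of those points of $P$ that satisfy none of these terms.

**Lemma 3.2.** *If some $k$-term DNF is consistent with $(P,N)$, then $\varphi_F$ is a consistent $k$-term DNF for some $F$ with $|F|\le k$.*

*Proof.* Let $\varphi$ be a consistent $k$-term DNF. Call a term of $\varphi$ *narrow* if it has a positive literal outside $S$, and *broad* otherwise. By the definition of $S$, a narrow term accepts at most one point of $P$. Write $T_S$ for the conjunction of the literals of $T$ over $S$, and take
$$F=\{T_S : T\text{ is a broad term of }\varphi\}.$$

If a point of $P$ satisfies a broad term $T$, it also satisfies $T_S^+$, because it is false on $Z$. Hence the points that receive minterms are accepted by narrow terms of $\varphi$, and no two by the same one. So $\varphi_F$ has no more terms than $\varphi$.

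By construction, $\varphi_F$ accepts all of $P$. Suppose it accepts some $y\in N$. Then $y$ satisfies $T_S^+$ for a broad term $T$. In particular $y$ is false on $Z$, and so, by the definition of $Z$, on every variable outside $S$. All literals of $T$ outside $S$ are negative, so $y$ satisfies $T$. This contradicts the consistency of $\varphi$. ∎

The first sentence of the next theorem is Theorem 5.6 of BGS.

**Theorem 3.3.** *For either value of $b$, learning $k$-term DNF and learning $k$-clause CNF are in $\mathsf{FPT\text{-}PAC_{time}}$ when parameterized by $k+s$. More precisely,*
$$m=\lceil(2nk+\log(1/\delta))/\varepsilon\rceil$$
*samples and time*
$$\min\{(3^s+1)^k,\ 2^{3^s}\}\cdot\mathrm{poly}(n,k,1/\varepsilon,1/\delta)$$
*suffice, even if condition 1 is deleted from Definition 3.1.*

*Proof.* Negating all variables exchanges the two values of $b$. Negating the labels and the output exchanges CNF and DNF. We may therefore consider DNF with $b=1$.

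Draw $m$ samples, let $P$ and $N$ be the sets of distinct positive and negative points seen, and compute $S$ and $Z$. Try all sets $F$ of at most $k$ terms over $S$, and output the first $\varphi_F$ that is consistent and has at most $k$ terms. The hidden formula is consistent, so the search succeeds by Lemma 3.2. There are at most $(3^n+1)^k\le 2^{2nk}$ different $k$-term DNFs, so Lemma 2.1 gives the PAC guarantee.

By condition 2, every backdoor contains $S$. Hence there are at most $3^s$ terms over $S$ and at most $\min\{(3^s+1)^k,2^{3^s}\}$ choices of $F$. Each $\varphi_F$ is built and tested in time polynomial in $n$, $k$ and $m$. ∎

*Remark 3.4.* The learner neither searches for a backdoor nor uses the value of $s$. It runs in polynomial time whenever $sk=O(\log n)$.

## 4 Previous Work on Consistency and DNF Learning

We now trace the ideas used here, in chronological order. Listing candidate terms and then choosing a cover is the classical approach to DNF minimization (Quine 1952; McCluskey 1956). The passage from consistency to learning is that of Blumer et al. (1987). The reverse passage, which we use in Theorem 5.1, is due to Pitt and Valiant (1988).

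Letting the sample grow with the size of the hypothesis under test goes back to Linial, Mansour and Rivest (1991) and Haussler et al. (1991). Lemma 5.2 combines this with the comparison of $n$ and $g(k)$ familiar from the proof that fixed-parameter tractable problems have kernels. Cryptographic trade-offs between time and samples were established by Decatur, Goldreich and Ron (1999) and Servedio (2000), and Proposition 5.4(b) is an example of that kind.

The closest work is the proof of BGS, and Lemma 3.2 owes two observations to it. Their Claim 5.4 rejects a negative sample by adding a negated variable to every term. The pigeonhole step in their Claim 5.3 rests on the fact that a positive literal outside the backdoor confines a term to one sample. They use these facts to delete samples one at a time. We use them to normalize the whole solution at once, which makes the sample classes, the reduction rules and the kernel bound unnecessary.

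Ganian, Khazaliya and Simonov (2023) restate the two general theorems of BGS and apply them to graph problems. We know of no other proof of the backdoor theorem.

## 5 The Link to Consistency Checking

An instance of $f$-Consistency consists of $t$ distinct labeled points and a number $k$. Its second parameter $\ell$ is the least value of $\lambda$ on a distribution whose support is this set of points. The task is to find a consistent $r\in\mathcal H_{n,k}$ with $|r|\le f(n,t,k,\ell)$, if one exists. BGS state the following, each with an analogue for XP.

- **Their Theorem 3.17.** If a problem is in $\mathsf{FPT\text{-}PAC}$, $f$ is fpt-bounded and $\lambda$ satisfies a sampleability condition, then $f$-Consistency is in $\mathsf{FPT}$.
- **Their Theorem 3.19.** If $f=\log|\mathcal H_{n,k}|$ is fpt-bounded and $f$-Consistency is in $\mathsf{FPT}$, then the problem is in $\mathsf{FPT\text{-}PAC_{time}}$.

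Their proof of the first gives a randomized algorithm and does not keep the output within length $f$. Their proof of the second draws more than $\log|\mathcal H_{n,k}|$ samples, which need not be polynomially many.

Call a problem *effective* if $\kappa(r)$, the arity of $\rho(r)$ and the value $\rho(r)(x)$ are computable. Call it *polynomially effective* if they are computable in polynomial time. These are assumptions we add. Both hold for all the formula and graph problems that BGS study.

### From Learning to Consistency

This direction needs no sampleability condition.

**Theorem 5.1.** *Let a polynomially effective problem be in $\mathsf{FPT\text{-}PAC}$, and let $f$ be fpt-bounded. There is a randomized fpt algorithm that, given an instance of $f$-Consistency and $\ell$, returns either nothing or a consistent member of $\mathcal H_{n,k}$. It returns one with probability at least $2/3$ if there is one of length at most $f$. The same holds for $\mathsf{XP\text{-}PAC}$ with xp bounds.*

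*Proof.* Applying monotonicity in both directions shows that $\lambda$ depends only on the support. Repeat some of the $t$ points to obtain a list whose length is a power of two smaller than $2t$. A uniformly random entry of this list has a distribution with parameter $\ell$, under which every given point has probability greater than $1/(2t)$.

For each $k'\le k$, run the learner on this distribution with the given labels, parameters $k',\ell$, and $\varepsilon=1/(2t)$, $\delta=1/3$. Stop each run at its time bound, using the bound on $f$ in place of $|r^*|$. Return any output that is consistent and lies in $\mathcal H_{n,k}$.

If $r\in\mathcal H_{n,k}$ is consistent and $|r|\le f$, the run with $k'=\kappa(r)$ is a valid run with hidden representation $r$. With probability at least $2/3$ its output has error at most $1/(2t)$, and then it mislabels no given point. ∎

In particular, this solves $f$-Consistency with one-sided error whenever $f$ bounds all lengths in $\mathcal H_{n,k}$.

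### From Consistency to Learning

The next lemma supplies the missing polynomial sample bound. It also shows that $\mathsf{FPT\text{-}PAC}$ and $\mathsf{FPT\text{-}PAC_{time}}$ contain the same effective problems.

**Lemma 5.2.** *For an effective problem, a learner that uses an fpt number of samples can be converted into one that uses polynomially many. The new learner takes fpt time, plus at most one call to the old one.*

*Proof.* Suppose the old learner, run with $\delta/2$, uses at most $g\cdot p$ samples, where $g=g(k,\ell)$ and $p$ is a polynomial. Put
$$m_j=\lceil(2j+2+\log(1/\delta))/\varepsilon\rceil.$$
If $n\le g$, go through all $r\in\mathcal H_{n,k}$ with $|r|\le g$ in order of length. Test $r$ on the first $m_{|r|}$ samples of one common sequence, drawn as needed, and return the first $r$ that is consistent. If $n>g$ or the search finds nothing, run the old learner on fresh samples.

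The search returns a hypothesis of error greater than $\varepsilon$ with probability at most $\sum_{j\ge0}2^j2^{-\varepsilon m_j}\le\delta/2$. The total failure probability is thus at most $\delta$. The search handles only strings and points of length at most $g$, so its time per sample is bounded by a computable function of $g$.

The search never proceeds past $r^*$, so it uses at most $m_{|r^*|}$ samples. If the old learner is called, then $g<n$ or $g<|r^*|$, and it uses at most $(n+|r^*|)\,p$ samples. ∎

**Theorem 5.3.** *Consider an effective problem for which $\log|\mathcal H_{n,k}|$ is fpt-bounded. If a consistent member of $\mathcal H_{n,k}$ can be found in fpt time whenever one exists, the problem is in $\mathsf{FPT\text{-}PAC_{time}}$. If this can be done in xp time, the problem is in $\mathsf{XP\text{-}PAC_{time}}$.*

*Proof.* Draw an fpt number of samples, enough for Lemma 2.1, and output a consistent member of $\mathcal H_{n,k}$. One exists because $r^*$ is consistent. By monotonicity, the sample has parameter at most $\ell$. Now apply Lemma 5.2. ∎

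As in the proof of BGS, the consistency algorithm is taken to succeed on every sample labeled by a member of $\mathcal H_{n,k}$. If $\log|\mathcal H_{n,k}|$ is only xp-bounded, the same argument without Lemma 5.2 gives membership in $\mathsf{XP\text{-}PAC}$.

### Limits of the Link

We finally show that the printed statements do need to be changed.

**Proposition 5.4.**

*(a) Either half of Theorem 3.17 of BGS, as printed, implies $\mathsf P=\mathsf{NP}$.*

*(b) If one-way functions exist, the XP half of their Theorem 3.19 is false.*

*Proof.* In both examples $\lambda$ is constant. A malformed string $r$ has $\kappa(r)=0$ and represents the constant $0$ on $|r|+1$ variables.

(a) Represent the disjunction of a set $A$ of variables by writing $11$ for each variable in $A$ and $0$ for each other variable. This takes $n+|A|$ bits. Let $\kappa=0$ throughout. The disjunction of all variables that are false in every negative sample is consistent with any realizable sample, so the problem is learnable in polynomial time by Lemma 2.1.

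With $f=\lfloor3n/2\rfloor$ and only positive samples, $f$-Consistency asks for a hitting set of size at most $n/2$. This is NP-hard: any budget can be made half the size of the universe by adding either unused elements or new elements that form singleton sets. For constant parameters, an FPT or XP algorithm would solve it in polynomial time.

(b) One-way functions yield a polynomial-time computable family $G_z:\{0,1\}^n\to\{0,1\}$, $z\in\{0,1\}^n$, with the following property. No randomized polynomial-time oracle algorithm distinguishes $G_z$, for uniform $z$, from a random function with non-negligible advantage (Goldreich, Goldwasser and Micali 1986; Håstad et al. 1999).

Let a representation specify $n$, its parameter $k$, and a function of the first $d=\min\{n,k\lceil\log n\rceil\}$ variables. The function is given either by a truth table or by a key $z$, standing for $x\mapsto G_z(x_1\cdots x_d0^{n-d})$. We also allow an ignored suffix no longer than the rest of the string. Then $\log|\mathcal H_{n,k}|$ is xp-bounded and is at least the length of a table representation without suffix. If any member of $\mathcal H_{n,k}$ is consistent, a consistent table can be filled in directly. So the hypotheses of the XP half hold.

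Suppose its conclusion holds, and set $\varepsilon=\delta=1/10$. A key representation without suffix has length $O(n+k)$. Hence there is an integer $c$, independent of $k$, such that the learner uses at most $n^c$ samples on these targets once $n$ is large in terms of $k$. Fix $k=c+1$. The learner now runs in polynomial time, and $2^d\ge n^{c+1}$ for large $n$.

Given an oracle, run the learner within these time and sample bounds on uniform points of $\{0,1\}^d\times\{0\}^{n-d}$, labeled by the oracle. Accept if its hypothesis agrees with the oracle on a fresh point of this set. This test accepts $G_z$ with probability at least $0.81$ and a random function with probability at most $1/2+1/n$, a contradiction. ∎

## 6 Conclusion

The backdoor theorem for DNF and CNF learning follows from one exchange argument and a union bound. Once the backdoor parts of the broad terms are chosen, the samples determine the rest of a consistent formula. This removes the kernelization, one of the two backdoor conditions, and the need to treat the number of terms as a parameter.

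One quantitative question remains. Can the factor $(3^s+1)^k$ be improved to $2^{O(s+k)}$?
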